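# THE SIZE OF EXACT SEMIDEFINITE RELAXATIONS IN THE STOCHASTIC BLOCK MODEL WITH PARTIALLY REVEALED SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With two communities, a semidefinite programming (SDP) relaxation of maximum likelihood is known to use partially revealed labels optimally. We show that with many communities no relaxation of polynomial size does so, and we determine the size that is required. Consider $n^{\chi}$ communities of size $s$, edge probabilities $a\frac{\log n}{s}$ and $b\frac{\log n}{s}$, and labels erased with probability $n^{-\beta}$. When $(\sqrt a-\sqrt b)^2+\beta>1$, which is the optimal threshold, an assignment algorithm recovers every label in polynomial time. In this region the standard SDP is exact if $\beta>\min(\chi,1-\chi)$. If $\beta<\min(\chi,1-\chi)$, the smallest exact semidefinite relaxation has size $\exp(n^{1-\chi-\beta+o(1)})$. The lower bound is unconditional and allows the relaxation to depend arbitrarily on the revealed labels.

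***Index Terms***— Community Detection, Side Information, Exact Recovery, Semidefinite Programming, Extension Complexity.

## 1. INTRODUCTION

Network data seldom arrive as a bare graph. In social, biological and citation networks the groups of many nodes are already known, and the task is to complete the labeling. This paper asks how well convex relaxations can use such knowledge.

We work with the symmetric Stochastic Block Model (SBM) [1]. Its $n$ nodes form $k$ communities of size $s=n/k$. Two nodes are joined with probability $p$ if they share a community and with probability $q$ otherwise.

For two communities, Saad and Nosratinia [2] determined how side information moves the exact recovery threshold. With many communities, revealed labels can also make recovery tractable where it is otherwise believed to be hard [3, 4].

Without side information, the SDP relaxation of Maximum Likelihood (ML) attains the exact recovery threshold for two communities [5, 6] and for $o(\log n)$ communities [7]. It stops doing so when $k$ is of order $\log n$ [8], and Guo, Fang and Lu [9] recently located the boundary. Esmaeili, Saad and Nosratinia [10, 11] brought side information into the two-community SDP and showed that it remains optimal. An exact relaxation returns both the labels and a proof that they maximize the likelihood. Their result therefore raises a general question: once side information makes recovery easy, does some small relaxation become exact? The negative results in [8, 9] concern one particular SDP and do not answer this.

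We answer the question for $p=a\frac{\log n}{s}$, $q=b\frac{\log n}{s}$, $k=n^{\chi+o(1)}$ and erasure probability $\epsilon=n^{-\beta+o(1)}$, where $0\le\chi<1$ and $0<\beta<1$. Exact recovery has the threshold $(\sqrt a-\sqrt b)^2+\beta=1$, which for $k=2$ is that of [2, 10] after rescaling $a$ and $b$. Above this threshold the ML estimate can be found in polynomial time, and we show that

- When $\beta>\min(\chi,1-\chi)$, the standard SDP with linear side information constraints is exact.
- When $\beta<\min(\chi,1-\chi)$, the smallest exact relaxation, among *all* semidefinite relaxations, has size $\exp(n^{1-\chi-\beta+o(1)})$. This is the cost of listing every way to complete one community.

In the second case all but a polynomially small fraction of the labels are known. Even so, no semidefinite relaxation improves on the exponent of exhaustive enumeration.

The lower bound is the main result. Earlier hardness results for certifying community structure are conditional on a conjecture [12], and the sum-of-squares bound for dense subgraphs in [13] applies to one hierarchy. The bounds of Lee, Raghavendra and Steurer [14] apply to all SDPs, but on worst-case instances. For linear programs, stronger lifting theorems [15] and bounds on random instances [16] are known. Our main tool, Lemma 3, writes a randomly smoothed positive semidefinite matrix function as an exact square with geometrically decaying coefficients. It plays the role of the junta approximation in [15], and it turns a low-degree likelihood ratio calculation into a bound on SDP size. Connections between low-degree methods and sum-of-squares were developed in [17, 18].

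*Notation:* We write $\mathbf I$ and $\mathbf J$ for the identity and all-one matrices, $\succeq$ for the semidefinite order, and $\langle A,B\rangle=\operatorname{Tr}A^TB$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A graph is identified with both its edge set and its adjacency matrix. Logarithms are natural, and "with high probability" means with probability $1-o(1)$.

## 2. DETECTION VIA SDP

The true labeling $\sigma^*:[n]\to[k]$, with $k\ge2$, is uniform among the labelings that use each label $s$ times. Given $\sigma^*$, the edges of $G$ are independent, with $p=a\frac{\log n}{s}$ and $q=b\frac{\log n}{s}$ for constants $a>b>0$. The side information $Y$ is obtained by erasing each label independently with probability $\epsilon$.

Let $U$ be the set of erased nodes. Let $U_c$ and $R_c$ be the erased and revealed nodes of community $c$. The number $|U_c|=s-|R_c|$ is known from $Y$.

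Let $\Sigma(Y)$ be the set of balanced labelings that agree with $Y$. Define $Z^\sigma_{ij}\triangleq\mathbb 1\{\sigma_i=\sigma_j\}$ and $Z^*\triangleq Z^{\sigma^*}$. On $\Sigma(Y)$, the log-likelihood equals $\frac12\log\frac{p(1-q)}{q(1-p)}\,\langle G,Z^\sigma\rangle$ plus a term independent of $\sigma$. The ML detector is therefore

$$\hat\sigma=\arg\max_{\sigma\in\Sigma(Y)}\langle G,Z^\sigma\rangle. \tag{1}$$

For $i\in U$, put $x_{ic}(Z)\triangleq|R_c|^{-1}\sum_{j\in R_c}Z_{ij}$. The counterpart of the program in [10] is

$$\begin{aligned}\max_Z\ &\langle G,Z\rangle\\ \text{subject to }\ &Z\succeq0,\quad Z_{ij}\ge0,\quad Z_{ii}=1,\quad Z\mathbf 1=s\mathbf 1,\\ &Z_{ij}=\mathbb 1\{Y_i=Y_j\},\quad i,j\notin U,\\ &\textstyle\sum_c x_{ic}(Z)=1,\quad i\in U.\end{aligned} \tag{2}$$

The last constraint is dropped if some $R_c$ is empty.

**Definition 1.** A *relaxation of size $S$* assigns to each $Y$ a set

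$$\mathcal K_Y=\{\Pi(M):M\in\mathcal A,\ M\succeq0\}$$

that contains $Z^\sigma$ for every $\sigma\in\Sigma(Y)$. Here $\mathcal A$ is an affine space of symmetric matrices of order at most $S$, and $\Pi$ is an affine map. Both may depend arbitrarily on $Y$ and on the model parameters. The relaxation is *exact* if $Z^*$ is the unique maximizer of $\langle G,Z\rangle$ over $\mathcal K_Y$.

As in [14], the graph enters only through the objective. Program (2) has size $O(n^2)$. A linear program with $S$ inequalities has size $S$, and the degree-$d$ sum-of-squares relaxation of (1) has size $n^{O(d)}$.

We also use a detector that is not a relaxation of (1), because it discards the edges inside $U$. Let $d_{ic}$ be the number of neighbors of $i\in U$ in $R_c$. The *assignment detector* solves

$$\max_{x\in\mathcal T}\sum_{i,c}d_{ic}x_{ic},\qquad \mathcal T\triangleq\Big\{x\ge0:\ \sum_cx_{ic}=1,\ \sum_{i\in U}x_{ic}=|U_c|\Big\}. \tag{3}$$

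Let $x^*_{ic}\triangleq\mathbb 1\{\sigma_i^*=c\}$ and $\nu\triangleq(\sqrt a-\sqrt b)^2$.

**Theorem 1.** *Let $k=n^{\chi+o(1)}$ and $\epsilon=n^{-\beta+o(1)}$, with $0\le\chi<1$ and $0<\beta<1$. If $\nu+\beta>1$, the following hold with high probability.*

1. *The unique solution of (3) is $x^*$.*
2. *An explicit linear relaxation of size $\exp(O((\epsilon s+\log n)\log n))$ is exact. In particular, $\hat\sigma=\sigma^*$.*
3. *If $\epsilon k=o(\log n)$ or $\beta>1-\chi$, then (2) is exact.*

*If $\nu+\beta<1$, every detector recovers $\sigma^*$ with probability $o(1)$.*

*Proof.* Put $r\triangleq\lceil6\epsilon s+3\log n\rceil$. Then $r=o(s)$ and $pr\le n^{-\Omega(1)}$. Two lemmas are needed.

**Lemma 1.** *There is a constant $C$ such that, with high probability:*

- *$|U|\le2\epsilon n$ and $\max_c|U_c|\le r$. If $\beta>1-\chi$, then also $\max_c|U_c|\le C$.*
- *Every node has at most $C$ neighbors in each $U_c$.*
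- *Every set of $v\le r$ nodes spans at most $Cv$ edges.*

*Proof.* The first two bounds follow from Chernoff's inequality. The third follows from $\mathbb P(|U_c|\ge C)\le(\epsilon s)^C$. Given these, the last two items fail with probabilities at most $n^2(pr)^C$ and $\sum_{v\ge1}(n(pr)^C)^v$. Both tend to zero for a large integer $C$. □

For $x\in\mathcal T$, let $\mu_i\triangleq1-x_{i\sigma_i^*}$ and $\mu\triangleq\sum_{i\in U}\mu_i$.

**Lemma 2.** *If $\nu+\beta>1$, there is $\kappa>0$ such that, with high probability, every $x\in\mathcal T$ satisfies*

$$\sum_{i,c}d_{ic}(x^*_{ic}-x_{ic})\ge\kappa\mu\log n .$$

*Proof.* Condition on $\sigma^*$ and $Y$ satisfying the first item of Lemma 1. The $d_{ic}$ are then independent binomial variables, and $|R_c|=(1-o(1))s$. With $\lambda=\frac12\log\frac ab$ and $c\ne\sigma_i^*$,

$$\mathbb E\,e^{-\lambda(d_{i\sigma_i^*}-d_{ic})}\le n^{(\sqrt{ab}-a)+(\sqrt{ab}-b)+o(1)}=n^{-\nu+o(1)}.$$

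The claim is affine in $x$, so it suffices to check the vertices of the transportation polytope $\mathcal T$, which are integral. A vertex that changes $\ell$ labels permutes the labels of those $\ell$ nodes, so there are at most $|U|^\ell$ such vertices. By Markov's inequality, the failure probability is at most $\sum_{\ell\ge1}n^{\ell(1-\beta-\nu+\lambda\kappa+o(1))}$. This tends to zero for small $\kappa$. □

Lemma 2 proves part 1. In parts 2 and 3, every feasible $Z$ will agree with $Z^*$ on revealed pairs, and will have $Z_{ij}=x_{ic}$ for $i\in U$, $j\in R_c$ and some $x\in\mathcal T$. Hence

$$\langle G,Z-Z^*\rangle\le-2\kappa\mu\log n+\Xi,\qquad \Xi\triangleq\sum_{i,j\in U}G_{ij}(Z_{ij}-Z^*_{ij}).$$

It suffices to show that $\Xi\le o(\log n)\,\mu$ uniformly, and that $\mu=0$ forces $Z=Z^*$.

For part 2, take a variable $y_{c,T}\ge0$ for each label $c$ and each $T\subseteq U$ with $|T|=|U_c|$. Set

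$$x_{ic}=\sum_{T\ni i}y_{c,T},\qquad Z=\sum_{c,T}y_{c,T}\,\mathbf 1_{R_c\cup T}\mathbf 1_{R_c\cup T}^T,$$

and impose $\sum_Ty_{c,T}=1$ and $\sum_cx_{ic}=1$. When $\max_c|U_c|\le r$, this is a relaxation of size at most $kn^r$. For other $Y$, use the box $0\le Z_{ij}\le1$.

By Lemma 1, the number of edges inside $T$ exceeds the number inside $U_c$ by at most $2C|T\setminus U_c|$. Since $\sum_{c,T}y_{c,T}|T\setminus U_c|=\mu$, we get $\Xi\le4C\mu$. If $\mu=0$, then $y_{c,U_c}=1$ for every $c$, so $Z=Z^*$.

For part 3, write a feasible matrix as $Z_{ij}=\langle v_i,v_j\rangle$. The nodes of $R_c$ share one vector $w_c$, these vectors are orthonormal, and $x_{ic}=\langle v_i,w_c\rangle$. The row sums at revealed nodes give $x\in\mathcal T$.

For $i\in U$, put $u_i\triangleq v_i-w_{\sigma_i^*}$. Then $\|u_i\|^2=2\mu_i$, so $\mu=0$ forces $Z=Z^*$. The vector $\sum_{i\le n}v_i$ has squared norm $ks^2$ and inner product $s$ with each $w_c$. It therefore equals $s\sum_cw_c$, which gives $\sum_{i\in U}u_i=0$. There are two cases.

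- $\epsilon k=o(\log n)$: Let $G_U$ be the graph induced on $U$. A graph on $m$ nodes with independent edges, each of probability at most $d/m$ with $d\ge\log m$, is within $O(\sqrt d)$ of its mean in spectral norm with high probability [19, Theorem 5.2]. Thus $\|G_U-\mathbb EG_U\|=O(\sqrt{(\epsilon k+1)\log n})=o(\log n)$. Now expand
$$Z_{ij}-Z_{ij}^*=\langle u_i,w_{\sigma_j^*}\rangle+\langle u_j,w_{\sigma_i^*}\rangle+\langle u_i,u_j\rangle .$$
By Lemma 1, the first two terms contribute at most $2C\mu$ to $\Xi$. Since $\mathbb EG_U=q\mathbf J+(p-q)Z^*_U-p\mathbf I$ and $\sum u_i=0$, the third contributes at most $2\mu(\|G_U-\mathbb EG_U\|+pr)$.

- $\beta>1-\chi$: Since $\sum u_i=0$, the entries of $Z-Z^*$ on $U\times U$ sum to zero. They are nonpositive within communities and nonnegative across communities. Hence
$$\Xi\le\sum_c\sum_{i,j\in U_c}(1-Z_{ij})=\frac12\sum_c\sum_{i,j\in U_c}\|u_i-u_j\|^2\le4C\mu .$$

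Finally, suppose $\zeta\triangleq1-\beta-\nu>0$. Condition on typical $\sigma^*$ and $Y$, for which $U$ contains $n^{2-2\beta+o(1)}$ pairs with different labels. For $c\ne\sigma_i^*$, let

$$A_{ic}\triangleq\{d_{i\sigma_i^*}\le\sqrt{ab}\log n,\ \ d_{ic}>\sqrt{ab}\log n+C\}.$$

By Stirling's formula, the two binomial tails have exponents $a-\sqrt{ab}-\lambda\sqrt{ab}$ and $b-\sqrt{ab}+\lambda\sqrt{ab}$. So $\mathbb P(A_{ic})=n^{-\nu+o(1)}$.

Count the pairs $\{i,j\}\subseteq U$ with different labels for which both $A_{i\sigma_j^*}$ and $A_{j\sigma_i^*}$ occur. The mean is $n^{2\zeta+o(1)}$. Events at different nodes are independent, so the variance is at most $n^{3\zeta+o(1)}$. Such a pair therefore exists with high probability. By Lemma 1, exchanging its two labels strictly increases the likelihood. Since ML maximizes the probability of exact recovery, the last claim follows. □

## 3. LIMITS OF DETECTION VIA SDP

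We now show that the enumeration in part 2 of Theorem 1 is essentially optimal once $\epsilon k$ exceeds a power of $\log n$.

**Theorem 2.** *Fix $a>b>0$ and $\delta\in(0,1)$. Let $k$ and $\epsilon\in(0,1]$ be any sequences with*

$$\epsilon k\ge(\log n)^{42/\delta},\qquad \epsilon s\ge n^\delta .$$

*Then every relaxation of size $S\le\exp(n^{-\delta}\epsilon s)$ satisfies, with high probability,*

$$\sup_{Z\in\mathcal K_Y}\langle G,Z\rangle>\langle G,Z^*\rangle+n^{-\delta}\epsilon s .$$

*In particular, it is exact with probability $o(1)$.*

*Proof.* An exact relaxation must certify that no small set of erased nodes is dense, since moving such a set into one community would raise the likelihood. We show that a small certificate of this kind has nearly low degree after smoothing. It then cannot notice a hidden dense set that is invisible to low-degree polynomials, and this gives a contradiction.

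The first two lemmas concern an arbitrary set $E$ of $N\ge3$ elements. Let $H\subseteq E$ contain each element independently with probability $q\in(0,1)$. For $J\subseteq E$, let $J_\rho$ retain each element of $J$ with probability $\rho$, independently of everything else.

**Lemma 3.** *Let $0<\rho\le1$. Let $P$ map the subsets of $E$ to positive semidefinite matrices of order $S$ and trace at most one. Then there are matrices $B_\gamma$, $\gamma\subseteq E$, of a common shape with $S$ columns, such that for all $J\subseteq E$ and $j\ge0$,*

$$\mathbb E\,P(H\cup J_\rho)=\Big(\sum_{\gamma\subseteq J}B_\gamma\Big)^T\Big(\sum_{\gamma\subseteq J}B_\gamma\Big), \tag{4}$$

$$\sum_{|\gamma|=j}q^j\|B_\gamma\|_F^2\le S\,(4e\rho\log N)^j. \tag{5}$$

*Proof.* We treat one coordinate at a time while controlling a Schatten norm, as in the proof of matrix hypercontractivity [20]. Put $u\triangleq1/\log N<1$ and $\tau\triangleq qu/(4\rho)$.

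For a single coordinate with values $P_0,P_1\succeq0$, define

$$A=(1-q)P_0+qP_1,\qquad \Delta=P_1^{1/2}-A^{1/2},$$

$$X=\begin{pmatrix}\sqrt{1-\rho}\,A^{1/2}&0\\ \sqrt\rho\,A^{1/2}&\sqrt{\rho\tau}\,\Delta\end{pmatrix},\qquad P'=X^TX .$$

For $h\in\{0,1\}$, let $V_h=\binom{\mathbf I}{h\tau^{-1/2}\mathbf I}$. Direct multiplication gives

$$V_0^TP'V_0=A,\qquad V_1^TP'V_1=(1-\rho)A+\rho P_1. \tag{6}$$

These are the averages required in (4) when the coordinate is outside and inside $J$, respectively. We claim that

$$\operatorname{Tr}(P')^{1+u}\le(1-q)\operatorname{Tr}P_0^{1+u}+q\operatorname{Tr}P_1^{1+u}. \tag{7}$$

Write $XX^T=W_0+W_1$. Here $W_0=zz^T\otimes A$ for the unit vector $z=(\sqrt{1-\rho},\sqrt\rho)^T$, and $W_1=0\oplus\frac{qu}4\Delta^2$. Since $q\Delta^2\preceq2qP_1+2qA\preceq4A$, we have $W_0+W_1\preceq2(A\oplus A)$. Therefore

$$\begin{aligned}\operatorname{Tr}(P')^{1+u}&=\operatorname{Tr}(W_0+W_1)^{1+u}\\ &\overset{(a)}\le\operatorname{Tr}W_0^{1+u}+(1+u)\operatorname{Tr}[(W_0+W_1)^uW_1]\\ &\overset{(b)}\le\operatorname{Tr}A^{1+u}+qu\operatorname{Tr}[A^u\Delta^2],\end{aligned} \tag{8}$$

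where $(a)$ uses the convexity of $W\mapsto\operatorname{Tr}W^{1+u}$, and $(b)$ uses the operator monotonicity of $W\mapsto W^u$ together with $(1+u)2^u\le4$.

For $x\ge0$, the inequality $x^{1+u}\ge x+ux\log x$ gives

$$x^{1+u}-1-(1+u)(x-1)\ge u(x\log x-x+1)\ge u(\sqrt x-1)^2 .$$

By homogeneity, for all $x,y\ge0$,

$$x^{1+u}-y^{1+u}-(1+u)y^u(x-y)\ge u\,y^u(\sqrt x-\sqrt y)^2 .$$

Apply this to each eigenvalue $x$ of $P_h$ and each eigenvalue $y$ of $A$. Summing with weights equal to the squared inner products of the corresponding eigenvectors yields

$$\operatorname{Tr}P_h^{1+u}-\operatorname{Tr}A^{1+u}-(1+u)\operatorname{Tr}[A^u(P_h-A)]\ge u\operatorname{Tr}\big[A^u(P_h^{1/2}-A^{1/2})^2\big]\ge0 .$$

Average over $h$ with weights $1-q$ and $q$. The linear terms cancel, so the right side of (7) is at least the last line of (8). This proves (7).

Now apply the construction to one coordinate of $E$, separately for each value of the other coordinates. The result is a positive semidefinite function of order $2S$ of the other coordinates. By (7), the expected trace of the $(1+u)$-th power has not increased.

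Repeat until no coordinate remains. We obtain one matrix $\Gamma\succeq0$, with $S\times S$ blocks indexed by the subsets of $E$, such that $\operatorname{Tr}\Gamma^{1+u}\le1$. The identities (6) are linear in $P'$, so they commute with averaging over the remaining coordinates. Hence

$$\mathbb E\,P(H\cup J_\rho)=\sum_{\gamma,\gamma'\subseteq J}\tau^{-(|\gamma|+|\gamma'|)/2}\,\Gamma_{\gamma\gamma'} .$$

Let $B_\gamma$ be $\tau^{-|\gamma|/2}$ times block column $\gamma$ of $\Gamma^{1/2}$. Then (4) holds.

The sum $\sum_{|\gamma|=j}\tau^j\|B_\gamma\|_F^2$ is the trace of a principal submatrix of $\Gamma$ of order at most $SN^j$. By Hölder's inequality it is at most $(SN^j)^{u/(1+u)}\le Se^j$. Since $q/\tau=4\rho\log N$, this is (5). □

For a random subset $F$ of $E$ and an integer $D\ge1$, define

$$\mathcal L_D\triangleq\sum_{|\gamma|\le D}\mathbb P(\gamma\subseteq F)^2\,q^{-|\gamma|}.$$

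Up to factors $(1-q)^{|\gamma|}$, this is the squared norm of the degree-$D$ likelihood ratio between $H\cup F$ and $H$.

**Lemma 4.** *Let $\Lambda\ge1$ be an integer, and let $F$ take values in a family $\mathcal F$ of sets of size at least $3000\Lambda\log N$. Let $Q(F)\succeq0$, $F\in\mathcal F$, be matrices of order $S$. Suppose that, with probability at least $\pi$ over $H$, there is $P\succeq0$ with*

$$\langle P,Q(F)\rangle=\Lambda-|H\cap F|\quad\text{for all }F\in\mathcal F. \tag{9}$$

*If $12N(2N/q)^D\le\pi^22^\Lambda$, then $(S+2N+1)^2\ge e^D/(8\mathcal L_D)$.*

*Proof.* We first make the exceptional probability exponentially small. Let $F_\alpha=\mathbb 1\{\alpha\in F\}$. Append to $Q(F)$ the diagonal entries $1$, $F_\alpha$ and $1-F_\alpha$ for $\alpha\in E$. The new order is $S'=S+2N+1$.

Call $H$ *good* if there are sets $H_1,H_2$, each admitting a representation (9), such that $H_3=H\setminus(H_1\cup H_2)$ has at most $\Lambda$ elements. We use Talagrand's inequality for control by two points [21, Theorem 3.1.1]. For an event $\mathcal B$ in a product space, let $f(x)$ be the minimum over $y,y'\in\mathcal B$ of $|\{\alpha:x_\alpha\notin\{y_\alpha,y'_\alpha\}\}|$. The inequality states that $\mathbb E\,2^f\le\mathbb P(\mathcal B)^{-2}$. Hence $H$ fails to be good with probability at most $\pi^{-2}2^{-\Lambda}$.

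For good $H$,

$$\begin{aligned}3\Lambda-|H\cap F|={}&\sum_{l=1,2}(\Lambda-|H_l\cap F|)+(\Lambda-|H_3|)+\sum_{\alpha\in H_3}(1-F_\alpha)\\&+\sum_\alpha(\mathbb 1_{H_1}+\mathbb 1_{H_2}+\mathbb 1_{H_3}-\mathbb 1_H)(\alpha)\,F_\alpha .\end{aligned}$$

All coefficients are nonnegative. So there is $P(H)\succeq0$ with

$$\langle P(H),Q(F)\rangle=1-\frac{|H\cap F|}{3\Lambda}\quad\text{for all }F\in\mathcal F .$$

Set $P(H)=0$ when $H$ is not good.

Next we rescale the factorization, following the idea of [22]. Compress all matrices to the sum of the ranges of the $Q(F)$. Let $\bar Q$ maximize the determinant over the convex hull of the $Q(F)$. Replace $Q$ by $\bar Q^{-1/2}Q\bar Q^{-1/2}$ and $P$ by $\bar Q^{1/2}P\bar Q^{1/2}$. First-order optimality gives $\operatorname{Tr}Q(F)\le S'$. Since $\mathbf I$ is now a convex combination of the $Q(F)$, we also have $\operatorname{Tr}P(H)\le1$.

Apply Lemma 3 with $\rho=1/(600\log N)$. Because $4e/600<e^{-4}$,

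$$\sum_{|\gamma|=j}q^j\|B_\gamma\|_F^2\le S'e^{-4j}. \tag{10}$$

Fix $F\in\mathcal F$ and put $C_\gamma=B_\gamma Q(F)^{1/2}$, so that $\|C_\gamma\|_F\le\sqrt{S'}\,\|B_\gamma\|_F$. For $J\subseteq F$, let

$$\psi(J)\triangleq\mathbb E\langle P(H\cup J_\rho),Q(F)\rangle=\Big\|\sum_{\gamma\subseteq J}C_\gamma\Big\|_F^2 .$$

Every function $g$ on the subsets of $F$ has a unique expansion $g(J)=\sum_{\gamma\subseteq J}\hat g(\gamma)$, where $\hat g(\gamma)=\sum_{J\subseteq\gamma}(-1)^{|\gamma\setminus J|}g(J)$. In the spirit of pseudo-calibration [18], define the truncated evaluation

$$\mathcal Eg\triangleq\sum_{\gamma\subseteq F,\ |\gamma|\le D}\hat g(\gamma).$$

We estimate $\mathcal E\psi$ in two ways.

First, write $\psi=\psi_0+\psi_1$, where

$$\psi_0(J)=\mathbb E\Big[1-\frac{|(H\cup J_\rho)\cap F|}{3\Lambda}\Big]=1-\frac{q|F|+\rho(1-q)|J|}{3\Lambda}.$$

The function $\psi_0$ is affine and $\rho|F|\ge5\Lambda$, so $\mathcal E\psi_0=\psi_0(F)\le-\frac23$.

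The remainder $\psi_1$ comes from sets that are not good. For fixed $J'$, the law of $H\cup J'$ is that of $H$ conditioned to contain $J'$. Hence $|\psi_1(J)|\le Nq^{-|J|}\pi^{-2}2^{-\Lambda}$, and

$$|\mathcal E\psi_1|\le2N(2N/q)^D\pi^{-2}2^{-\Lambda}\le\tfrac16 .$$

Thus $\mathcal E\psi\le-\frac12$.

Second, expanding the square shows that $\mathcal E\psi$ is the sum of $\langle C_\gamma,C_{\gamma'}\rangle$ over all $\gamma,\gamma'\subseteq F$ with $|\gamma\cup\gamma'|\le D$. Define

$$\phi(F)\triangleq\sum_{\gamma\subseteq F,\ |\gamma|\le D}\|B_\gamma\|_F,\qquad \phi_+(F)\triangleq\sum_{\gamma\subseteq F,\ D/2<|\gamma|\le D}\|B_\gamma\|_F .$$

If $|\gamma\cup\gamma'|>D$, then one of the two sets has more than $D/2$ elements. Therefore

$$0\le\Big\|\sum_{\gamma\subseteq F,\ |\gamma|\le D}C_\gamma\Big\|_F^2\le\mathcal E\psi+2S'\phi(F)\phi_+(F).$$

The two estimates give $\phi(F)\phi_+(F)\ge1/(4S')$ for every $F\in\mathcal F$.

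Now let $F$ be random. The Cauchy–Schwarz inequality and (10) give

$$\mathbb E\phi=\sum_{|\gamma|\le D}\mathbb P(\gamma\subseteq F)\|B_\gamma\|_F\le\sqrt{2S'\mathcal L_D},\qquad \mathbb E\phi_+\le e^{-D}\sqrt{2S'\mathcal L_D}.$$

It follows that

$$\frac1{4S'}\le\big(\mathbb E\sqrt{\phi\phi_+}\big)^2\le\mathbb E\phi\cdot\mathbb E\phi_+\le2S'\mathcal L_De^{-D},$$

which is the claim. □

We return to the block model, and set

$$t\triangleq\lfloor\epsilon s\,n^{-\delta/3}\rfloor,\qquad D\triangleq\lfloor t\,n^{-\delta/3}\rfloor,\qquad L\triangleq\log^3n .$$

The hidden set is a planted dense subgraph as in [23]. Following [24], it is conditioned to have no small dense part.

**Lemma 5.** *Let $E$ be the set of pairs of $m$ nodes, where $\epsilon n/4\le m\le n$. For large $n$, there is a random $F\subseteq E$ that always touches at most $t$ nodes, always has at least $Lt/4$ edges, and satisfies $\mathcal L_D\le e^{o(D)}$.*

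*Proof.* Choose $t$ nodes uniformly, and join each pair of them independently with probability $L/t$. With high probability there are at least $Lt/4$ edges.

Define $\eta=o(1)$ by $n^\eta=L^{12/\delta}$. For $v\le2D$ we have $v/t\le n^{-\delta/4}$, so $(v/t)^\eta\le L^{-3}$. The probability that some $v\le2D$ nodes span more than $(1+\eta)v$ edges is therefore at most

$$\sum_{1\le v\le2D}\Big[\frac{et}v\Big(\frac{evL}{2t}\Big)^{1+\eta}\Big]^v\le\sum_{v\ge1}\Big(\frac{e^3}L\Big)^v=o(1).$$

Let $F$ be the edge set conditioned on having at least $Lt/4$ edges and no such set of nodes.

Suppose $\gamma$ has $j$ edges, $1\le j\le D$, and touches $v\le2j$ nodes. Then $\mathbb P(\gamma\subseteq F)\le2(t/m)^v(L/t)^j$, and this probability is zero unless $j\le(1+\eta)v$. There are at most $(em/v)^v(ev)^j$ such $\gamma$. With $y=t^2/(mv)$, their total contribution to $\mathcal L_D$ is at most

$$4e^{v+j}\Big(\frac{L^2}{mq}\Big)^jy^{v-j}.$$

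If $j\ge v$, then $y^{v-j}\le n^{\eta j}$, because $1/y\le n$. If $j<v$, then $y^{v-j}\le e^{yv}=e^{t^2/m}$.

We have $mq\ge\frac b4\epsilon k\log n$ and $L^2n^\eta\le(\log n)^{42/\delta}\le\epsilon k$. So $e^3L^2n^\eta/(mq)\le\frac14$ for large $n$. Summing over $v$ and $j$ gives

$$\mathcal L_D\le1+4e^{t^2/m}\sum_{j\ge1}2j\,4^{-j}\le5e^{t^2/m}.$$

Finally, $t^2/m\le4tn^{-\delta/3}/k=o(D)$, since $k\to\infty$. □

It remains to obtain (9) from the relaxation. Condition on $\sigma^*$ and $Y$ with $|U_1|\ge t$ and $|U\setminus U_1|\ge\epsilon n/4$, which hold with high probability. This fixes $\mathcal K_Y$.

We use the standard factorization argument [25]. Compress to the sum of the ranges of the feasible matrices $M$ in Definition 1, so that some feasible matrix is positive definite. For each $\sigma\in\Sigma(Y)$, choose a feasible preimage of $Z^\sigma$ and append a diagonal entry $1$. Call the result $M_\sigma$. By strong duality, whenever $\langle G,Z\rangle\le\omega$ on $\mathcal K_Y$, there is $P\succeq0$ such that

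$$\omega-\langle G,Z^\sigma\rangle=\langle P,M_\sigma\rangle\quad\text{for all }\sigma\in\Sigma(Y). \tag{11}$$

Let $E$ be the set of pairs in $U\setminus U_1$, and take $F$ from Lemma 5. Fix $T_0\subseteq U_1$ with $|T_0|=t$. For each value of $F$, choose a set $T\subseteq U\setminus U_1$ of $t$ nodes containing all its endpoints. Exchange the labels of $T$ and $T_0$ along a bijection. This gives a labeling $\sigma^F\in\Sigma(Y)$ in which every node of $T$ has label $1$. Write $Z^F$ for its matrix and $O_F=T\cup T_0$.

For a pair $\alpha$ of nodes, define

$$c_\alpha(F)\triangleq Z^*_\alpha\,(|\alpha\cap O_F|-1)+Z^F_\alpha-F_\alpha .$$

If $\alpha$ misses $O_F$, then $c_\alpha(F)=0$. Otherwise $c_\alpha(F)\ge0$, because $Z^F_\alpha\ge F_\alpha$.

Let $g_i$ be the number of neighbors of $i$ in its true community, and let $d_0=\lceil(6a+3)\log n\rceil$. With high probability, $g_i\le d_0$ for all $i$. Put $\Lambda=3td_0$. Since $|O_F|=2t$ and $\sum_{i\in O_F}g_i=\sum_\alpha G_\alpha Z_\alpha^*|\alpha\cap O_F|$, we have the identity

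$$\Lambda-|G\cap F|=\Big[td_0+\tfrac12\langle G,Z^*-Z^F\rangle\Big]+\sum_i(d_0-g_i)\mathbb 1\{i\in O_F\}+\sum_\alpha G_\alpha c_\alpha(F). \tag{12}$$

Let $Q(F)$ be the direct sum of $M_{\sigma^F}$ and a diagonal matrix listing all the numbers $\mathbb 1\{i\in O_F\}$, $c_\alpha(F)$ and $F_\alpha$. It is positive semidefinite, does not depend on $G$, and has order at most $S+2n^2$.

Obtain $H$ from $G\cap E$ by keeping each edge within a community with probability $q/p$, and keeping all other edges. Then $H$ contains each pair of $E$ independently with probability $q$.

Consider the event

$$\mathcal G\triangleq\Big\{\max_ig_i\le d_0,\ \ \sup_{Z\in\mathcal K_Y}\langle G,Z\rangle\le\langle G,Z^*\rangle+2td_0\Big\}.$$

On $\mathcal G$, the bracket in (12) is represented by (11), and the other two sums have nonnegative coefficients. Adding $\sum_{\alpha\in G\setminus H}F_\alpha$ to (12) therefore gives (9).

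Suppose that $\mathcal G$ has conditional probability at least $\pi=1/n$. We check the remaining hypotheses of Lemma 4 for large $n$:

- $|F|\ge\frac t4\log^3n$, whereas $\Lambda\log N=O(t\log^2n)$.
- $12N(2N/q)^D\pi^{-2}=e^{O(D\log n)}\le2^\Lambda$, because $D=o(t)$.

Lemmas 4 and 5 now give $S+4n^2\ge e^{(1/2-o(1))D}$. But $D=(1-o(1))\,\epsilon s\,n^{-2\delta/3}$ and $\epsilon s\ge n^\delta$, so this contradicts $S\le\exp(n^{-\delta}\epsilon s)$.

Hence $\mathcal G$ has conditional probability less than $1/n$. Since $\max_ig_i\le d_0$ with high probability and $2td_0\ge n^{-\delta}\epsilon s$, the theorem follows. □

**Corollary 1.** *In the setting of Theorem 1, let $\nu+\beta>1$. The smallest size of a relaxation that is exact with high probability is*

$$\begin{cases}O(n^2)&\text{when }\beta>\min(\chi,1-\chi),\\ \exp\big(n^{1-\chi-\beta+o(1)}\big)&\text{when }\beta<\min(\chi,1-\chi).\end{cases}$$

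*In the second case, sum-of-squares relaxations of (1) need degree at least $n^{1-\chi-\beta-o(1)}$.*

*Proof.* We have $\epsilon k=n^{\chi-\beta+o(1)}$ and $\epsilon s=n^{1-\chi-\beta+o(1)}$. The first case follows from part 3 of Theorem 1. In the second case, part 2 gives the upper bound, and Theorem 2 applies for every sufficiently small $\delta>0$. □

**Remark 1 (noisy labels).** Let $0<\chi<1$. Suppose that every node instead reports a label, which is replaced by a uniformly chosen wrong label with probability $n^{-\beta}$. The ML objective becomes $\langle G,Z^\sigma\rangle+h(\sigma)$, where $h$ changes by $O(\log n)$ per relabeled node. A relaxation must now contain $(Z^\sigma,h(\sigma))$ for all balanced $\sigma$.

Repeat the proof of Theorem 2 with $U=[n]$ and a larger constant in $d_0$. Append to $Q(F)$ the nonnegative entry $td_0-\frac12(h(\sigma^*)-h(\sigma^F))$. If the relaxation is exact, the bracket in (12) is this entry plus half the objective gap, so it is represented as before. Exactness thus requires size at least $\exp(n^{1-\chi-o(1)})$ for every fixed $\beta>0$. This includes $\beta>1$, where all reported labels are correct with high probability.

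**Remark 2 (scope).** Theorem 2 concerns exactness of the relaxation, which is the criterion used in [6, 10]. It does not exclude recovering the labels by rounding an inexact solution. The range $\log n\lesssim\epsilon k<(\log n)^{42/\delta}$ is left open.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates Corollary 1 for $a=4$ and $b=1$. Its entries are asymptotic formulas and do not come from simulations. Here $\nu=1$, so the assignment detector recovers all labels with high probability in every entry.

For $\chi=0.6$, the size exponent decreases continuously to zero as more labels are revealed. For $\chi=0.3$, it decreases only to $0.4$, and then jumps to zero at $\beta=0.3$.

| $\beta$ | Size for $\chi=0.3$ | Size for $\chi=0.6$ |
|---|---|---|
| 0.10 | $\exp(n^{0.60+o(1)})$ | $\exp(n^{0.30+o(1)})$ |
| 0.25 | $\exp(n^{0.45+o(1)})$ | $\exp(n^{0.15+o(1)})$ |
| 0.35 | $O(n^2)$ | $\exp(n^{0.05+o(1)})$ |
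| 0.50 | $O(n^2)$ | $O(n^2)$ |

**Table 1.** Size of the smallest exact semidefinite relaxation.
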